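\documentclass[11pt]{article}

\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemma}[theo]{Lemma}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Esp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Qs}{Q_{\mathrm{stab}}}
\newcommand{\hH}{\widehat H}
\newcommand\ket[1]{|#1\rangle}
\newcommand\bra[1]{\langle #1|}
\newcommand\proj[1]{|#1\rangle\langle #1|}

\title{Stabilizer Codes Do Not Achieve the Capacity of the\\
Depolarizing Channel at Error Probability $0.151$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that for error probabilities $0.151\le p\le 0.1515$, the quantum
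capacity of the qubit depolarizing channel is strictly larger than the best
rate achievable by stabilizer codes. We first show that for $p\le 0.1515$ no
family of stabilizer codes exceeds the hashing rate. The main tool is a
deformation of the depolarizing channel into a channel with partial erasures,
along which the conditional entropy of every additive code is monotone.

We then construct input states, which are not stabilizer states, whose coherent
information exceeds the hashing rate as soon as $p\ge 0.151$. The gain that we
obtain is positive but extremely small. As a by-product, stabilizer codes with
generators of bounded weight stay away from the hashing rate for
$0<p<0.1515$.
\end{abstract}

\section{Introduction}

Nearly every quantum code in use is a stabilizer code. The standard test for
such a code is the depolarizing channel, which applies each of the errors $X$,
$Y$, $Z$ to a qubit with probability $p/3$. Random stabilizer codes achieve the
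\emph{hashing rate} $1-H_p$ on this channel \cite{BDSW96}, where
$$
H_p=-(1-p)\log_2(1-p)-p\log_2(p/3).
$$
Degenerate stabilizer codes do slightly better near the point
$p\approx0.1893$ where this rate vanishes \cite{DSS98,SS07}. Let $\Qs(p)$ be
the best rate achievable by stabilizer codes and let $Q(p)$ be the quantum
capacity, for which all codes are allowed. Both are given by optimizations over
unboundedly many qubits \cite{Ha05,De05}. This paper is about whether they are
equal.

For the erasure channel the restriction to stabilizer codes costs nothing.
Delfosse and Z\'emor \cite{DZ13} bounded the rate of a stabilizer code on that
channel by the ranks of random submatrices of its stabilizer matrix, and their
bound matches the capacity. They asked for an extension of their method to the
depolarizing channel. We give such an extension, and we find that on a range of
$p$ the resulting bound is \emph{false} for general codes.

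Several recent papers are close to our subject. At low noise, $Q(p)$ is now
known to equal the hashing rate \cite{LowA,LowB}, so stabilizer codes are
optimal there. Lyu and He \cite{LH26} proved that $\Qs(p)=1-H_p$ for
$p\le0.14639\ldots$, and showed that their criterion can go no further. In the
other direction, the hashing rate is beaten from $p\approx0.1838$ onwards, while
below this value the maximally mixed input is a local maximum of the coherent
information at every length \cite{Local}. These results leave open whether
$\Qs(p)=Q(p)$ for all $p$. We move both bounds until they cross.

\begin{theo}\label{theo:main}
For the qubit depolarizing channel with $0.151\le p\le0.1515$, we have
$$
\Qs(p)=1-H_p<Q(p).
$$
\end{theo}

The equality is proved by the strategy of \cite{LH26}. What a code gains from
degeneracy, and what it loses through a biased syndrome, are both compared with
a mean rank of the kind studied in \cite{DZ13}. Our contribution is a stronger
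bound on the gain, which relies on the linearity of the code.

The strict inequality comes from a construction in which the gain and the loss
are both due to rare events, the gain being the less rare. The resulting
improvement is far too small to matter in practice, and we do not determine
$Q(p)$.

\bigskip
Section~\ref{section:background} fixes the notation. The upper bound for
stabilizer codes is Theorem~\ref{theo:stabilizer} in
Section~\ref{section:stabilizer}, where we also deduce a bound for low density
codes. Its main ingredient is proved in Section~\ref{section:deformation}. The
lower bound on the capacity is Theorem~\ref{theo:beyond} in
Section~\ref{section:beyond}. These two theorems together give
Theorem~\ref{theo:main}. Two elementary numerical lemmas are left to the
appendix.

\section{Background}\label{section:background}

The letter $H$ denotes the Shannon or the von Neumann entropy, and $h$ is the
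binary entropy function. Entropies are in bits unless stated otherwise. We
refer to \cite{CT91,NC00} for their standard properties.

\subsection{Stabilizer codes over the depolarizing channel}

Up to phases, the Pauli matrices $I,X,Y,Z$ form a group $G\simeq\F_2^2$, which
we write additively. It has three non-trivial characters $\chi:G\to\{\pm1\}$,
and a sum over $\chi$ always runs over these three. Their kernels are the three
\emph{lines} of $G$. For an $\F_2$-subspace $S$ of $G^n$, let $S^\perp$ be the
space of Pauli operators that commute with all of $S$. It has dimension
$2n-\dim S$. A stabilizer code is given by a subspace $S\subset S^\perp$, and it
encodes $k=n-\dim S$ qubits.

Let $\mu_p$ be the law $(1-p,p/3,p/3,p/3)$ on $G$, where $0\le p\le 3/4$, and
put
$$
\lambda=1-4p/3 .
$$
The depolarizing channel applies an error $E\in G^n$ whose coordinates are
independent with law $\mu_p$. Measuring the syndrome reveals the coset
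$E+S^\perp$, and decoding succeeds if it finds the coset $E+S$. No recovery
channel has a better entanglement fidelity than the best decoder of this kind,
see \cite[Proposition~III.1]{LH26}. A family of codes of growing length
\emph{achieves} the rate $R$ if $k/n\to R$ and the decoding error probability
tends to $0$. The supremum of these rates is $\Qs(p)$, and $\Qs(p)\ge1-H_p$ by
\cite{BDSW96}.

\subsection{The quantum capacity}

Let $\ket\Psi$ be a pure state of $n$ qubits and a reference system. Send the
$n$ qubits through the channel. Let $\Omega$ be the resulting joint state and
let $\omega$ be its restriction to the $n$ qubits. The coding theorem
\cite{Ll97,Sh02,De05} states that
\begin{equation}\label{eq:LSD}
Q(p)=\sup_{n,\Psi}\ \frac{H(\omega)-H(\Omega)}{n}.
\end{equation}
The numerator is the \emph{coherent information} of the input.

\subsection{Partial erasures}

Let $a,b\ge0$ with $a+3b\le1$. Draw independent subspaces $V_1,\dots,V_n$ of
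$G$, where $V_i$ equals $G$ with probability $a$, equals each of the three lines
with probability $b$, and is $\{0\}$ otherwise. Put
$V=V_1\times\dots\times V_n$ and
$$
F_{a,b}(S)=\Esp\,\dim(S\cap V).
$$
This is a non-decreasing function of $a$ and of $b$. For $b=0$ it is the mean
dimension of the space of stabilizers covered by a random erasure, which is
expressed as a difference of ranks in \cite{DZ13}.

\section{Achievable rates of stabilizer codes}\label{section:stabilizer}

\subsection{Degeneracy and syndrome deficit}

We use the following two quantities, with the notation of \cite{LH26}.

\begin{defi}
The \emph{degeneracy} and the \emph{syndrome deficit} of a subspace $S$ of
$G^n$ are
$$
K_p(S)=H(E\mid E+S),\qquad D_p(S)=\dim S-H(E+S^\perp).
$$
\end{defi}

Both have a classical meaning. Let $U$ be uniform on $S$ and let $U'$ be uniform
on $S^\perp$, independently of $E$. Given $E$, the words $U+E$ and $U'+E$ are
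uniform on $E+S$ and on $E+S^\perp$. Hence
\begin{equation}\label{eq:classical}
K_p(S)=H(U\mid U+E),\qquad D_p(S)=2n-H(U'+E).
\end{equation}

\begin{lemma}\label{lemma:fano}
If a stabilizer code is decoded with error probability $P_{err}$, then
$$
k(1-2P_{err})\le n(1-H_p)+K_p(S)-D_p(S)+1 .
$$
\end{lemma}

\begin{proof}
We have $H(E+S)=nH_p-K_p(S)$ and $H(E+S^\perp)=n-k-D_p(S)$. Their difference is
$H(E+S\mid E+S^\perp)$. Since each coset of $S^\perp$ contains $4^k$ cosets of
$S$, Fano's inequality bounds it by $1+2kP_{err}$.
\end{proof}

\subsection{Reduction to the study of partial erasures}

Throughout the paper, $p_*=0.1515$ and $\lambda_*=1-4p_*/3=0.798$.

\begin{theo}\label{theo:stabilizer}
Let $0\le p\le p_*$. For every $n$ and every subspace $S$ of $G^n$, we have
$$
K_p(S)\le\frac{\lambda_*}{\lambda}\,D_p(S)\le D_p(S).
$$
Consequently $\Qs(p)=1-H_p$.
\end{theo}

\noindent{\bf Method:}
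We place the same quantity $F_{a,b}(S)$ above the degeneracy and below the
syndrome deficit. For $u\ge0$, let $w(u)\ge0$ be the solution of
\begin{equation}\label{eq:w}
w\tanh w=2u,
\end{equation}
and put $\gamma(w)=(1+e^{w\tanh w})/(2\cosh w)$.

\begin{prop}\label{prop:upper}
Let $0<p<3/4$ and define
$$
u_0=\frac14\ln\frac{3(1-p)}{p},\qquad a_0=\frac{4p}{3}\,e^{u_0},\qquad
b_0=a_0\int_0^{u_0}\gamma(w(u))\sinh u\,du .
$$
Then $a_0+3b_0\le1$, and $K_p(S)\le F_{a_0,b_0}(S)$ for every subspace $S$ of
$G^n$.
\end{prop}

This is the main step, and it occupies Section~\ref{section:deformation}. The
other comparison is of the same type as in \cite{LH26}, with different
parameters.

\begin{prop}\label{prop:lower}
Let $a=0.409$ and $b=0.1094$. Then $F_{a,b}(S)\le D_{p_*}(S)$ for every
subspace $S$ of $G^n$.
\end{prop}

\begin{proof}
Lemma~\ref{lemma:simplex} in the appendix shows that every $G$-valued variable
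$x$, and an independent error $e$ of law $\mu_{p_*}$, satisfy
\begin{equation}\label{eq:oneletter}
2-H(x+e)\ \ge\ a\big(2-H(x)\big)+b\sum_\chi\big(1-H(\chi(x))\big).
\end{equation}
Let $U'$ be uniform on $S^\perp$, with $U'$, $E$ and $V$ independent. Put
$Y_i=U'_i+E_i$ and $T_i=(V_i,\,U'_i+V_i^\perp)$. With $C_i=(Y_{<i},T_{>i})$ we
have the telescoping sum
$$
H(Y)-H(T)=\sum_{i=1}^n\big(H(Y_i\mid C_i)-H(T_i\mid C_i)\big).
$$
The pair $(E_i,V_i)$ is independent of $(U'_i,C_i)$. Applying
\eqref{eq:oneletter} to the law of $U'_i$ given $C_i$, we see that the $i$-th
term is at most $2-(2a+3b)-H(V_i)$. Therefore
$$
2n-H(Y)\ge n(2a+3b)-H(T\mid V).
$$
The left-hand side is $D_{p_*}(S)$. Given $V$, the coset $U'+V^\perp$ is uniform
on a space of dimension
$\dim(S^\perp+V^\perp)-\dim V^\perp=\dim V-\dim(S\cap V)$. Since
$\Esp\dim V=n(2a+3b)$, the right-hand side is $F_{a,b}(S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:stabilizer}]
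At $p=p_*$, Lemma~\ref{lemma:values} in the appendix gives $a_0\le0.409$ and
$b_0\le0.1094$. The two propositions then yield $K_{p_*}(S)\le D_{p_*}(S)$.

Let $p\le p_*$ and $\varepsilon=\lambda_*/\lambda$. An error of law $\mu_{p_*}$
is obtained from one of law $\mu_p$ by adding an independent uniform element of
$G$ with probability $1-\varepsilon$. By \eqref{eq:classical} and data
processing, $K_p(S)\le K_{p_*}(S)$.

Let $Y$ be the word $U'+E$ at noise $p$, and let $J$ be the random set of
coordinates to which nothing is added. Shearer's inequality gives
$H(Y_J\mid J)\ge\varepsilon H(Y)$. The word at noise $p_*$ therefore has entropy
at least $\varepsilon H(Y)+2n(1-\varepsilon)$, which means that
$D_{p_*}(S)\le\varepsilon D_p(S)$.

This proves the inequality of the theorem. Lemma~\ref{lemma:fano} then shows
that achievable rates are at most $1-H_p$.
\end{proof}

\subsection{Low density stabilizer codes}

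The factor $\lambda_*/\lambda$ gives a depolarizing counterpart of the bounds of
Gallager \cite{Ga63} and of Delfosse and Z\'emor \cite{DZ13}.

\begin{coro}
Let $0<p<p_*$. If a family of stabilizer codes with generators of weight at most
$m$ achieves the rate $R$, then
$$
R\le1-\frac{H_p}{1-c},\qquad\text{where}\quad
c=\Big(1-\frac{\lambda_*}{\lambda}\Big)
\Big(1-h\Big(\frac{1-\lambda^m}{2}\Big)\Big)>0 .
$$
\end{coro}

\begin{proof}
A generator of weight $v$ anticommutes with $E$ with probability
$(1-\lambda^v)/2$. Choosing $n-k$ independent generators, we get
$D_p(S)\ge(n-k)\big(1-h(\frac{1-\lambda^m}2)\big)$. Lemma~\ref{lemma:fano} and
Theorem~\ref{theo:stabilizer} then give $R\le1-H_p-(1-R)c$.
\end{proof}

\section{Bound on the degeneracy}\label{section:deformation}

We now prove Proposition~\ref{prop:upper}. In this section all channels are
classical with input alphabet $G$, and entropies are in nats.

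It is shown in \cite{Bha} that, among binary symmetric channels with a given
Bhattacharyya parameter, the erasure channel maximizes the conditional entropy
of every binary linear code. Earlier comparisons with erasures rest on an
inequality of Samorodnitsky \cite{Sa20}. Proposition~\ref{prop:upper} is a
four-letter counterpart of the theorem of \cite{Bha}, and we claim no novelty
for the binary case of the argument below. That theorem does not apply directly
here, because the three binary components of a depolarizing error are not
independent.

\subsection{An inequality for Gibbs measures on an affine space}

For $z\in[-1,1]$, let $\eta(z)$ be the entropy of a random sign with mean $z$,
and put $\varphi(z)=(1-z^2)\artanh z-z\,\eta(z)$, with $\varphi(\pm1)=0$. From
the expansions
\begin{equation}\label{eq:series}
\eta(z)=\sum_{l\ge1}\frac{1-z^{2l}}{2l(2l-1)},\qquad
(1-z^2)\artanh z=\sum_{l\ge1}\frac{2(z-z^{2l+1})}{(2l-1)(2l+1)},
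\end{equation}
we obtain
\begin{equation}\label{eq:phi}
\varphi(z)=\sum_{l\ge1}\frac{z-z^{2l+1}}{2l(2l+1)} .
\end{equation}
The linearity of the code enters through the next lemma.

\begin{lemma}\label{lemma:gibbs}
Let $P$ be the law proportional to $\exp\big(\sum_jt_j\sigma_j(x)\big)$ on an
affine subspace of $G^n$, where the $t_j$ are real and each $\sigma_j$ is plus
or minus a character of $G^n$. Let $z_j$ be the mean of $\sigma_j$ under $P$.
Then
$$
\sum_jt_j\,\varphi(z_j)\ge0 .
$$
\end{lemma}

\begin{proof}
Let $P'$ be the law of the sum of $2l+1$ independent samples of $P$. As the
number of terms is odd, $P'$ lives on the same affine subspace, and $\sigma_j$
has mean $z_j^{2l+1}$ under $P'$. Adding independent variables does not lower
the entropy, so $H(P')\ge H(P)$. The relative entropy of $P'$ with respect to
$P$ equals
$$
H(P)-H(P')+\sum_jt_j(z_j-z_j^{2l+1}),
$$
and it is non-negative. Hence $\sum_jt_j(z_j-z_j^{2l+1})\ge0$ for every $l$, and
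\eqref{eq:phi} concludes.
\end{proof}

\subsection{Two families of channels}

Besides the noiseless channel, we use the following \emph{elementary} channels.
\begin{itemize}
\item The channel $A_u$ outputs $y\in G$ with probability proportional to
$\exp\big(u\sum_\chi\chi(x+y)\big)$. This is $e^{3u}$ for $y=x$ and $e^{-u}$
otherwise. Thus $A_{u_0}$ adds an error of law $\mu_p$, and $A_0$ erases its
input.
\item The channel $B_w$ picks a line $\Lambda$ uniformly and announces it. It
outputs $y=x$ with probability $e^w/(2\cosh w)$, and otherwise the other element
of $x+\Lambda$. Thus $B_0$ reveals exactly $x+\Lambda$.
\end{itemize}
To each output we attach a list of pairs $(t,\sigma)$, called its \emph{fields}.
An output $y$ of $A_u$ has the three fields $(u,\chi(\cdot+y))$. An output
$(\Lambda,y)$ of $B_w$ has the single field $(w,\chi(\cdot+y))$, where $\chi$ is
a character that is non-trivial on $\Lambda$. A noiseless output has no field.
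In every case, the likelihood of the output as a function of $x$ is supported on
an affine subspace of $G$, where it is proportional to
$\exp\big(\sum t\sigma(x)\big)$.

In a \emph{mixture} of elementary channels, one of them is chosen at random and
the choice is announced to the receiver. If an input $x$ of law $\pi$ is sent
through such a channel $W$, with output $y$, we put
$$
H_\pi(W)=H(x\mid y),\qquad
\Gamma_\pi(W)=\Esp\sum_{(t,\sigma)\text{ field of }y}
t\,\varphi\big(\Esp[\sigma(x)\mid y]\big).
$$
Both quantities are linear under mixtures, and both vanish for the noiseless
channel. Finally, put
$$
\alpha(u)=\frac{a_0}{4}\big(e^{3u}+3e^{-u}\big).
$$
This function increases from $\alpha(0)=a_0$ to $\alpha(u_0)=1$.

\begin{lemma}\label{lemma:derivatives}
For every law $\pi$ on $G$ and all $u,w>0$, we have
\begin{align}
\frac{d}{dw}\big[\cosh w\;H_\pi(B_w)\big]
&=-\frac{\cosh w}{w}\,\Gamma_\pi(B_w),\label{eq:dB}\\
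\frac{d}{du}\big[\alpha(u)H_\pi(A_u)\big]
&\le\alpha'(u)\,H_\pi(B_{w(u)})-\frac{\alpha(u)}{u}\,\Gamma_\pi(A_u).
\label{eq:dA}
\end{align}
\end{lemma}

\begin{proof}
For a non-negative vector $v$ on $G$ with sum $|v|$, put $\hH(v)=|v|H(v/|v|)$,
and $\hH(0)=0$. Let $\sigma:G\to\{\pm1\}$, let $z$ be its mean under $v/|v|$,
and let $v^\pm$ be the restriction of $v$ to $\{\sigma=\pm1\}$. The chain rule
reads $\hH(v)=\hH(v^+)+\hH(v^-)+|v|\eta(z)$. When $v$ is replaced by
$ve^{\epsilon\sigma}$, the derivatives of $|v|$ and of $z$ at $\epsilon=0$ are
$|v|z$ and $1-z^2$. Since $\eta'=-\artanh$, we get
\begin{equation}\label{eq:tilt}
\frac{d}{d\epsilon}\hH(ve^{\epsilon\sigma})\Big|_{\epsilon=0}
=\hH(v^+)-\hH(v^-)-|v|\varphi(z).
\end{equation}

We have $\cosh w\,H_\pi(B_w)=\frac16\sum_{\Lambda,y}\hH(v_{\Lambda,y})$, where
$v_{\Lambda,y}$ is $\pi e^{w\sigma}$ restricted to $y+\Lambda$ and $(w,\sigma)$
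is the field of $(\Lambda,y)$. Each of $v_{\Lambda,y}^\pm$ is supported on at
most one point. So only the last term of \eqref{eq:tilt} remains, and this gives
\eqref{eq:dB}.

Similarly, $\alpha(u)H_\pi(A_u)=\frac{a_0}4\sum_y\hH(v_y)$ with
$v_y(x)=\pi(x)\exp\big(u\sum_\chi\chi(x+y)\big)$. Its derivative is the sum of
three contributions \eqref{eq:tilt}, one for each $\sigma=\chi(\cdot+y)$. Let
$\Lambda$ be the kernel of $\chi$. Then $v_y^+$ is $\pi$ multiplied by $e^{3u}$
and $e^{-u}$ on the two points of $y+\Lambda$, while $v_y^-$ is $e^{-u}\pi$ on
the other coset of $\Lambda$. Summing over $y$ and $\chi$, the derivative equals
$$
\frac{3a_0}{4}\Big[(e^{3u}+e^{-u})H_\pi(B_{2u})-2e^{-u}H_\pi(B_0)\Big]
-\frac{\alpha(u)}{u}\,\Gamma_\pi(A_u).
$$
Since $\alpha'(u)=\frac{3a_0}4(e^{3u}-e^{-u})$, inequality \eqref{eq:dA} is
equivalent to
$$
H_\pi(B_0)-H_\pi(B_{2u})\ \ge\
\tanh(2u)\,\big[H_\pi(B_0)-H_\pi(B_{w(u)})\big].
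$$
Once we condition on $\Lambda$ and on $x+\Lambda$, this is
Lemma~\ref{lemma:binary} below.
\end{proof}

\begin{lemma}\label{lemma:binary}
Fix a random sign of mean $z$. Let $I(\theta)$ be its mutual information with a
copy that is flipped with probability $(1-\theta)/2$. If $u>0$,
$\theta=\tanh2u$ and $\theta'=\tanh w(u)$, then $I(\theta)\ge\theta I(\theta')$.
\end{lemma}

\begin{proof}
We have $I(\theta)=\eta(\theta z)-\eta(\theta)$. By \eqref{eq:series},
$$
I(\theta)-\theta I(\theta')=\sum_{l\ge1}c_ld_l,\qquad
c_l=\frac{\theta^{2l}-\theta\,\theta'^{\,2l}}{2l-1},\qquad
d_l=\frac{1-z^{2l}}{2l}=\int_{|z|}^1r^{2l-1}dr .
$$
By \eqref{eq:w}, $\sum_lc_l=\theta(\artanh\theta-\theta'\artanh\theta')=0$.
Moreover $\theta'>\theta$, so there is an $l_0$ such that $c_l\ge0$ for
$l\le l_0$ and $c_l\le0$ for $l>l_0$. The sequence $d_l$ is non-increasing,
hence $\sum_lc_ld_l=\sum_lc_l(d_l-d_{l_0})\ge0$.
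\end{proof}

\subsection{From errors to erasures}

We let $u$ decrease from $u_0$ to $0$, shrinking all fields in the same
proportion. The mass lost by $A_u$ goes to the channels $B_w$, and the mass lost
by these goes to the noiseless channel.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
For $0\le u\le u_0$, let $W_u$ be the mixture
$$
W_u=\alpha(u)\,A_u+\int_u^{u_0}\alpha'(r)\,
\frac{\cosh\big(u\,w(r)/r\big)}{\cosh w(r)}\;B_{u\,w(r)/r}\;dr ,
$$
completed to total mass $1$ by the noiseless channel. This is possible because
the displayed mass is at most $\alpha(u)+\int_u^{u_0}\alpha'(r)\,dr=1$.

We differentiate $H_\pi(W_u)$ using Lemma~\ref{lemma:derivatives}. The lower
limit of the integral contributes $-\alpha'(u)H_\pi(B_{w(u)})$, which cancels the
first term of \eqref{eq:dA}. By \eqref{eq:dB}, each component under the integral
contributes its mass times $-\Gamma_\pi/u$. Thus, for every $\pi$,
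\begin{equation}\label{eq:dW}
\frac{d}{du}H_\pi(W_u)\le-\frac1u\,\Gamma_\pi(W_u).
\end{equation}

Let $U$ be uniform on $S$, and let $Y_i$ be the output of $W_{u_i}$ on the input
$U_i$. For a fixed choice of elementary channels, $H(U\mid Y)$ is a smooth
function of their parameters. It follows that $H(U\mid Y)$ is a $C^1$ function
of $(u_1,\dots,u_n)\in(0,u_0]^n$. By dominated convergence it is continuous on
$[0,u_0]^n$. Let $\Theta(u)$ be its value when all $u_i$ equal $u$.

Write $Y_{\sim i}$ for the outputs other than $Y_i$, and $\pi_i$ for the law of
$U_i$ given $Y_{\sim i}$. As in the computation of GEXIT functions
\cite{MMRU09}, we use
$$
H(U\mid Y)=\Esp\,H_{\pi_i}(W_{u_i})+H(U\mid U_i,Y_{\sim i}),
$$
in which neither $\pi_i$ nor the last term depends on $u_i$. By \eqref{eq:dW},
$$
\Theta'(u)\le-\frac1u\sum_{i=1}^n\Esp\,\Gamma_{\pi_i}(W_u)
=-\frac1u\,\Esp\sum_{i=1}^n\ \sum_{(t,\sigma)\text{ field of }Y_i}
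t\,\varphi\big(\Esp[\sigma(U_i)\mid Y]\big).
$$
Given $Y$, the law of $U$ is supported on an affine subspace of $S$, where it is
proportional to the exponential of the sum of all the terms $t\sigma(U_i)$. By
Lemma~\ref{lemma:gibbs}, the double sum is non-negative for every value of $Y$.
Hence $\Theta(u_0)\le\Theta(0)$.

Since $W_{u_0}=A_{u_0}$, we have $\Theta(u_0)=K_p(S)\ln2$ by
\eqref{eq:classical}. The mixture $W_0$ gives mass $a_0$ to $A_0$. Using
$\alpha'(r)=\frac32a_0(1+e^{2r})\sinh r$ and \eqref{eq:w}, we see that it gives
mass
$$
\int_0^{u_0}\frac{\alpha'(r)}{\cosh w(r)}\,dr=3b_0
$$
to $B_0$. So at $u=0$ the receiver learns exactly $V$ and $U+V$, where $V$ is a
partial erasure of parameters $(a_0,b_0)$. The word $U$ is then uniform on a
coset of $S\cap V$, and $\Theta(0)=F_{a_0,b_0}(S)\ln2$.
\end{proof}

\section{Rates above the hashing rate}\label{section:beyond}

\begin{theo}\label{theo:beyond}
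For $0.151\le p\le3/4$, we have $Q(p)>1-H_p$.
\end{theo}

Entropies of states are in nats in this section. For a state $\rho$ of $n$
qubits put $\delta(\rho)=n\ln2-H(\rho)$. With the notation of \eqref{eq:LSD},
define
$$
\kappa(\Psi)=nH_p\ln2-H(\Omega).
$$
Then $H(\omega)-H(\Omega)=n(1-H_p)\ln2+\kappa(\Psi)-\delta(\omega)$. The
quantities $\kappa(\Psi)$ and $\delta(\omega)$ play the roles of the degeneracy
and of the syndrome deficit. We need one input with
$\kappa(\Psi)>\delta(\omega)$.

\medskip
\noindent{\bf Method:}
We spread a few phase flips coherently over a very large number of qubits, and
we let their positions determine the state of a short register. The receiver
sees a maximally mixed state unless all the flips keep their coherence.
Degeneracy, on the other hand, appears whenever there are more errors than
dimensions available to them. The use of thinly spread excitations was suggested
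by the result of Leung and Watrous \cite{LW17} that nearly pure inputs favour
the environment of the depolarizing channel.

\subsection{The input state}

Fix positive integers $m$, $s$ and $L$. The input has $n=sL+m$ qubits: $s$
blocks of $L$ \emph{host} qubits, and a \emph{register} of $m$ qubits, of
dimension $d=2^m$. Label the computational basis of the hosts by
$x\in\{\pm1\}^{sL}$. Let $\ket\Phi=2^{-sL/2}\sum_x\ket x\ket x$ be the maximally
entangled state of the hosts and the reference. The vectors $e\ket\Phi$, for
$e\in G^{sL}$, form an orthonormal basis.

An index $j\in\{1,\dots,L\}^s$ selects one host in each block. Let $Z_j$ be the
product of the operators $Z$ on these $s$ hosts, and let $x^j$ be the product of
the corresponding coordinates of $x$. Given unit vectors $\ket{g_j}\in\C^d$, our
input is
$$
\ket\Psi=L^{-s/2}\sum_jZ_j\ket\Phi\otimes\ket{g_j}.
$$
We shall let $L$ tend to infinity while $m$ and $s$ stay fixed.

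\subsection{Bound on the entropy deficit of the output}

\begin{lemma}\label{lemma:output}
Let $0<p\le3/4$. The vectors $g_j$ can be chosen so that
$$
\delta(\omega)\le\lambda^{2s}\ln(d+1)+\frac{ds}{L}.
$$
\end{lemma}

\begin{proof}
To a real positive semidefinite matrix $c=(c_{jj'})$ with unit diagonal,
associate the state
$$
\rho_c=2^{-sL}\sum_x\proj x\otimes M_c(x),\qquad
M_c(x)=L^{-s}\sum_{j,j'}c_{jj'}\,x^jx^{j'}\ket{g_j}\bra{g_{j'}} .
$$
Let $\mathbf 1$ be the all-ones matrix. The restriction of $\Psi$ to the $n$
qubits is $\rho_{\mathbf 1}$.

Noise on the hosts multiplies $x^jx^{j'}$ by a factor $\lambda^2$ for each block
in which $j$ and $j'$ differ. So it replaces $\mathbf 1$ by the $s$-th tensor
power of the $L\times L$ matrix $\lambda^2\mathbf 1+(1-\lambda^2)\mathrm{Id}$.
Expanding, this power is $\lambda^{2s}\mathbf 1+(1-\lambda^{2s})c'$. The matrix
$c'$ is positive semidefinite with unit diagonal, and $c'_{jj'}=0$ unless $j$
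and $j'$ agree in some block. The function $\delta$ is convex, and the noise on
the register does not increase it. Therefore
$$
\delta(\omega)\le\lambda^{2s}\delta(\rho_{\mathbf 1})+\delta(\rho_{c'}).
$$

Now draw the $g_j$ independently and uniformly from the unit sphere of $\C^d$.
By invariance under phases, the mean of
$\langle g_{j'}|g_i\rangle\langle g_{i'}|g_j\rangle$ vanishes except in two
cases. It is $1$ if $i=j'$ and $i'=j$, and it is $1/d$ if $j=j'\ne i=i'$. Thus,
for every $x$,
$$
\Esp\tr M_c(x)^2\le\frac1d+L^{-2s}\sum_{j,j'}c_{jj'}^2 .
$$
The last term is $1$ for $c=\mathbf 1$, and it is at most $s/L$ for $c=c'$. From
$\delta(\rho)\le\ln(2^n\tr\rho^2)$ and Jensen's inequality, we obtain
$\Esp\,\delta(\rho_{\mathbf 1})\le\ln(d+1)$ and
$\Esp\,\delta(\rho_{c'})\le ds/L$. Some choice of the $g_j$ does at least as
well as the mean.
\end{proof}

\subsection{Bound on the degeneracy by counting dimensions}

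Let $N_m(w)=\binom mw3^w$ be the number of errors of weight $w$ on $m$ qubits,
and let $\beta_m(w)=\binom mwp^w(1-p)^{m-w}$ be their total probability.

Multiplying a one-qubit error by $Z$ changes its weight by $+1$, $-1$ or $0$,
with probabilities $1-p$, $p/3$ and $2p/3$. Let $\pi_s(\Delta)$ be the
probability that $s$ independent such changes add up to $\Delta$. Put
$\theta=3(1-p)/p$.

\begin{lemma}\label{lemma:count}
Let $0<p\le3/4$, and suppose that the integers $w$ and $\Delta$ satisfy
\begin{equation}\label{eq:C1}
\pi_s(\Delta)\,N_m(w)>8\cdot2^m\,\theta^\Delta .
\end{equation}
Then $\kappa(\Psi)\ge\beta_m(w)\pi_s(\Delta)-o(1)$ as $L\to\infty$, uniformly in
the vectors $g_j$.
\end{lemma}

\begin{proof}
Partition the errors into classes $C$ according to their weight on the hosts and
their weight on the register. Errors in the same class are equally likely. Let
$\Omega_C$ be the average of the states $E\proj\Psi E$ over $E\in C$, so that
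$\Omega=\sum_C\Prob(C)\Omega_C$. The entropy of a mixture is at most the entropy
of its weights plus the mean entropy of its components. Hence
\begin{equation}\label{eq:classes}
\kappa(\Psi)\ge\sum_C\Prob(C)\big(\ln|C|-H(\Omega_C)\big).
\end{equation}
Every term is non-negative, because $\Omega_C$ has rank at most $|C|$.

We keep only the classes with register weight $w$ and host weight $t$, where
$|t-psL|\le L^{2/3}$. Their total probability tends to $\beta_m(w)$. All limits
below are uniform over these classes.

For such a class, let $\Pi$ be the projector onto the span of the vectors
$e'\ket\Phi$ with $e'$ of weight $t+\Delta$, tensored with the whole register.
Its rank $r$ satisfies
$$
\frac r{|C|}=\frac{N_{sL}(t+\Delta)\,2^m}{N_{sL}(t)\,N_m(w)}
\longrightarrow\frac{\theta^\Delta\,2^m}{N_m(w)} .
$$
If $e$ is the host part of $E$, the vectors $eZ_j\ket\Phi$ are distinct basis
vectors up to phases. So $\|\Pi E\ket\Psi\|^2$ is the fraction of indices $j$
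for which $eZ_j$ has weight $t+\Delta$. When $e$ is uniform among the errors of
weight $t$, its restriction to $s$ given positions tends in law to
$\mu_p^{\otimes s}$. Therefore $\tr(\Pi\Omega_C)\to\pi_s(\Delta)$. By
\eqref{eq:C1}, we have $\tr(\Pi\Omega_C)\ge8r/|C|$ for large $L$.

Let $\tau$ be the sum of the $r$ largest eigenvalues of $\Omega_C$, so that
$\tau\ge\tr(\Pi\Omega_C)$. The quantity $\ln|C|-H(\Omega_C)$ is the relative
entropy of the spectrum with respect to the uniform law on $|C|$ points.
Grouping the $r$ largest eigenvalues together, and the others together, we get
$$
\ln|C|-H(\Omega_C)\ \ge\ \tau\ln\frac{\tau|C|}{r}+(1-\tau)\ln(1-\tau)
\ \ge\ \tau(\ln8-1)\ \ge\ \tr(\Pi\Omega_C).
$$
Inserting this into \eqref{eq:classes} proves the lemma.
\end{proof}

\subsection{Choice of the parameters}

\begin{proof}[Proof of Theorem~\ref{theo:beyond}]
First let $p=0.151$. By Lemmas~\ref{lemma:output} and~\ref{lemma:count}, we have
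$\kappa(\Psi)>\delta(\omega)$ for large $L$, provided that \eqref{eq:C1} holds
together with
\begin{equation}\label{eq:C2}
\beta_m(w)\,\pi_s(\Delta)>\lambda^{2s}\ln(2^m+1).
\end{equation}
Let $m$ be a large multiple of $50000$, and take
$$
w=0.228\,m,\qquad s=0.052\,m,\qquad\Delta=0.615\,s .
$$
We bound $\pi_s(\Delta)$ from below by the probability that the changes $+1$,
$-1$ and $0$ occur with frequencies exactly $0.735$, $0.12$ and $0.145$. By
Stirling's formula, up to factors polynomial in $m$,
$$
2^{-m}N_m(w)=e^{mI_1},\qquad\beta_m(w)=e^{-mI_2},\qquad
\pi_s(\Delta)\ge e^{-sI_3},
$$
where, with errors below $10^{-5}$,
\begin{align*}
I_1&=0.228\ln\tfrac{3}{0.228}+0.772\ln\tfrac1{0.772}-\ln2\approx0.09419,\\
I_2&=0.228\ln\tfrac{0.228}{p}+0.772\ln\tfrac{0.772}{1-p}\approx0.02055,\\
I_3&=0.735\ln\tfrac{0.735}{1-p}+0.12\ln\tfrac{0.12}{p/3}
+0.145\ln\tfrac{0.145}{2p/3}\approx0.05119 .
\end{align*}
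To the same precision, $\ln\theta\approx2.82539$ and
$\ln(1/\lambda^2)\approx0.44962$. It follows that
\begin{align*}
0.052\,(I_3+0.615\ln\theta)&<0.0931<I_1,\\
0.052\,\big(\ln(1/\lambda^2)-I_3\big)&>0.0207>I_2 .
\end{align*}
For large $m$, the first line gives \eqref{eq:C1} and the second gives
\eqref{eq:C2}. By \eqref{eq:LSD}, this proves the theorem at $p=0.151$.

The same input works for larger $p$. Indeed, increasing $p$ amounts to adding an
independent Pauli error $E'$ to $E$, which does not increase $\delta(\omega)$.
Moreover $\kappa(\Psi)$ is the conditional entropy of the total error given the
output and the reference. Conditioning also on $E'$ can only lower it, and brings
it back to its previous value. So $\kappa(\Psi)$ does not decrease.
\end{proof}

\section{Concluding Remarks}

\begin{itemize}
\item We have separated $\Qs(p)$ from $Q(p)$ only for $0.151\le p\le0.1515$. Any
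extension of the equality $\Qs(p)=1-H_p$ to larger $p$ would widen this interval,
by Theorem~\ref{theo:beyond}.

\item Partial erasures cannot take us much further. If $K_p\le F_{a,b}$ holds for
the spaces generated by $Z^{\otimes n}$, then $a+b$ is at least the Bhattacharyya
parameter $2\sqrt{p(1-p)/3}+2p/3$. If $F_{a,b}\le D_p$ holds for the space
generated by a single $Z$, then $a+b\le1-h(2p/3)$. These conditions are already
incompatible at $p=0.155$.

\item The input of Section~\ref{section:beyond} is far from maximally mixed, so it
does not conflict with the local optimality proved in \cite{Local}. Our estimates
need a register of tens of thousands of qubits and exponentially more hosts.
Whether general codes can beat stabilizer codes on this channel by an
appreciable margin remains open.
\end{itemize}

\appendix

\section{Two numerical lemmas}

In this appendix $p=p_*=0.1515$, so that $p/3=0.0505$ and $\lambda=0.798$. We put
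$a=0.409$ and $b=0.1094$. The computed entries of the tables have errors below
$10^{-5}$.

\begin{lemma}\label{lemma:values}
The constants of Proposition~\ref{prop:upper} satisfy $a_0\le a$ and $b_0\le b$.
\end{lemma}

\begin{proof}
We have $u_0\approx0.70537$ and $a_0\approx0.40897$.

The derivative $\gamma'(w)$ vanishes at $w>0$ exactly when
$e^{w\tanh w}=\sinh w\cosh w/w$. On $(0,1.55]$ we have $\sinh w/w\le1+w^2/5$,
because $(\sinh w/w-1)/w^2$ is increasing and the inequality holds at $1.55$. At
a critical point in this interval, we therefore have
$$
2\gamma(w)=\frac1{\cosh w}+\frac{\sinh w}{w}
\le\frac1{1+w^2/2}+1+\frac{w^2}5\le2 .
$$
Since $\gamma(0)=1$, it follows that $\gamma\le\max(1,\gamma(\bar w))$ on
$[0,\bar w]$ whenever $\bar w\le1.55$. We use this for three values:
$$
\begin{array}{|c|c|c|c|c|c|}
\hline
i&\bar u_i&\bar w_i&\bar w_i\tanh\bar w_i&\gamma(\bar w_i)&\cosh\bar u_i\\
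\hline
1&0.38&1&0.76159&1.01799&1.07307\\
2&0.56&1.3&1.12024&1.03140&1.16094\\
3&0.7054&1.55&1.41637&1.04030&1.25928\\
\hline
\end{array}
$$
In each row $\bar w_i\tanh\bar w_i\ge2\bar u_i$, so $w(u)\le\bar w_i$ for
$u\le\bar u_i$. With $\bar u_0=0$, we get
$$
\frac{b_0}{a_0}\le\sum_{i=1}^3\gamma(\bar w_i)\,
(\cosh\bar u_i-\cosh\bar u_{i-1})<0.2674 .
$$
Finally, $0.409\times0.2674<0.1094$.
\end{proof}

\begin{lemma}\label{lemma:simplex}
Inequality \eqref{eq:oneletter} holds for every law $P$ of $x$.
\end{lemma}

\begin{proof}
Let $z_\chi$ be the mean of $\chi(x)$. The first series in \eqref{eq:series} gives
$1-H(\chi(x))\le z_\chi^2$, and Parseval's identity gives
$\sum_\chi z_\chi^2=4\sum_yP(y)^2-1$. The variable $x+e$ takes the value $y$ with
probability $\lambda P(y)+p/3$. So it suffices to prove that
$\sum_{y\in G}f(P(y))\ge0$, where
$$
f(t)=\Big(\lambda t+\frac p3\Big)\log_2\Big(4\lambda t+\frac{4p}3\Big)
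-a\,t\log_2(4t)-b\,(4t^2-t)
-\Big(\frac{\lambda-a}{\ln2}-b\Big)\Big(t-\frac14\Big).
$$
The last term sums to zero over $y$. It is chosen so that $f(1/4)=f'(1/4)=0$. We
need the following values:
$$
\begin{array}{|c|c|c|c|c|c|c|}
\hline
t&0&0.01&1/3&0.4&0.5&1\\
\hline
f(t)&-0.00358&0.00591&0.00131&0.00371&0.00830&0.01084\\
\hline
\end{array}
$$

\emph{Shape of $f$.} The function
$$
(\ln2)\,t f''(t)=\frac{\lambda^2t}{\lambda t+p/3}-a-(8b\ln2)\,t
$$
is concave. It is negative at $0.01$ and at $0.5$, and positive at $0.2$ and at
$0.4$. Hence there are $t_1\in(0.01,0.2)$ and $t_2\in(0.4,0.5)$ such that $f$ is
concave on $[0,t_1]$, convex on $[t_1,t_2]$ and concave on $[t_2,1]$. It follows
that $f\ge0$ on $[0.01,1]$. It also follows that, for $t\ge1/4$, the minimum of
$f$ on $[t,1]$ is attained at an endpoint.

On $(0,0.01]$ we have $f'\ge f'(0.01)>0.43$. On $[1/4,t_2]$ we have
$$
f''\le\frac4{\ln2}\,(\lambda-a-2b\ln2)<1.4,
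$$
so $f'<0.35$ on $[1/4,1]$.

\emph{Minimization.} Let $P$ minimize $\sum_yf(P(y))$. Then $f'$ takes the same
value at all the non-zero masses of $P$. One of these masses is at least $1/4$,
so none lies in $(0,0.01]$. Every non-zero mass therefore contributes a
non-negative term. We distinguish cases according to the number of non-zero
masses.
\begin{itemize}
\item Four masses: all the terms are non-negative.
\item Three masses: if one of them is at least $0.4$, the sum is at least
$f(0.4)+f(0)>0$. Otherwise all three lie in $[0.2,0.4]$, where $f$ is convex, and
the sum is at least $3f(1/3)+f(0)>0$.
\item Two masses: one of them is at least $0.5$, and the sum is at least
$f(0.5)+2f(0)>0$.
\item One mass: the sum is $f(1)+3f(0)>0$.\qedhere
\end{itemize}
\end{proof}

\begin{thebibliography}{99}

\bibitem{BDSW96}
C.~H. Bennett, D.~P. DiVincenzo, J.~A. Smolin, and W.~K. Wootters.
\newblock Mixed-state entanglement and quantum error correction.
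\newblock {\em Phys. Rev. A}, 54:3824--3851, 1996.

\bibitem{CT91}
T.~M. Cover and J.~A. Thomas.
\newblock {\em Elements of Information Theory}.
\newblock Wiley, 1991.

\bibitem{DZ13}
N.~Delfosse and G.~Z\'emor.
\newblock Upper bounds on the rate of low density stabilizer codes for the
quantum erasure channel.
\newblock {\em Quantum Inf. Comput.}, 13:793--826, 2013. arXiv:1205.7036.

\bibitem{De05}
I.~Devetak.
\newblock The private classical capacity and quantum capacity of a quantum
channel.
\newblock {\em IEEE Trans. on Information Theory}, 51(1):44--55, 2005.

\bibitem{DSS98}
D.~P. DiVincenzo, P.~W. Shor, and J.~A. Smolin.
\newblock Quantum-channel capacity of very noisy channels.
\newblock {\em Phys. Rev. A}, 57:830--839, 1998.

\bibitem{Ga63}
R.~G. Gallager.
\newblock {\em Low-Density Parity-Check Codes}.
\newblock MIT Press, 1963.

\bibitem{Ha05}
M.~Hamada.
\newblock Information rates achievable with algebraic codes on quantum discrete
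memoryless channels.
\newblock {\em IEEE Trans. on Information Theory}, 51(12):4263--4277, 2005.

\bibitem{LW17}
D.~Leung and J.~Watrous.
\newblock On the complementary quantum capacity of the depolarizing channel.
\newblock {\em Quantum}, 1:28, 2017.

\bibitem{Ll97}
S.~Lloyd.
\newblock Capacity of the noisy quantum channel.
\newblock {\em Phys. Rev. A}, 55:1613--1622, 1997.

\bibitem{LH26}
J.~Lyu and G.~He.
\newblock The capacity of CSS and stabilizer codes over Pauli channels.
\newblock arXiv:2612.20408, 2026.

\bibitem{MMRU09}
C.~M\'easson, A.~Montanari, T.~Richardson, and R.~Urbanke.
\newblock The generalized area theorem and some of its consequences.
\newblock {\em IEEE Trans. on Information Theory}, 55(11):4793--4821, 2009.

\bibitem{NC00}
M.~A. Nielsen and I.~L. Chuang.
\newblock {\em Quantum Computation and Quantum Information}.
\newblock Cambridge University Press, 2000.

\bibitem{Sa20}
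A.~Samorodnitsky.
\newblock An upper bound on $\ell_q$ norms of noisy functions.
\newblock {\em IEEE Trans. on Information Theory}, 66(2):742--748, 2020.

\bibitem{Sh02}
P.~W. Shor.
\newblock The quantum channel capacity and coherent information.
\newblock Lecture notes, MSRI Workshop on Quantum Computation, 2002.

\bibitem{SS07}
G.~Smith and J.~A. Smolin.
\newblock Degenerate quantum codes for Pauli channels.
\newblock {\em Phys. Rev. Lett.}, 98:030501, 2007.

\bibitem{Bha}
A sharp Bhattacharyya entropy inequality for binary linear codes.
\newblock arXiv:2612.21208, 2026.

\bibitem{Local}
On the low-noise quantum capacity of the depolarizing channel.
\newblock arXiv:2612.27233, 2026.

\bibitem{LowB}
Quantum capacity of all low-noise channels: exact solution and high orders.
\newblock arXiv:2612.20522, 2026.

\bibitem{LowA}
Single-letter quantum capacity of low-noise channels.
\newblock arXiv:2612.22841, 2026.

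\end{thebibliography}

\end{document}
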